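\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\def\D{\mathcal D}
\def\X{\mathcal X}
\def\C{\mathcal C}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\P{\mathbb P}
\def\Y{\{\pm 1\}}
\def\Can{2^{\mathbb N}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ap}{AdvPrun}

\title{Against Which Adversaries are Non-Parametric Methods Robust?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharjee and Chaudhuri showed that Adversarial Pruning, followed by a
suitably local weight function, converges to the optimal astuteness. Their
adversary is a ball in a totally bounded metric space, and their guarantee
gives up a little of its radius. We consider general perturbation sets, allow
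no such slack, and determine exactly when convergence is possible.

Our main result is a dichotomy. If the adversary does not admit an obstruction
that we call a \emph{trap tree}, then pruning followed by nearest neighbors, in
a dissimilarity built from unlabeled data, converges almost surely to the
optimal astuteness on every distribution. If it does, then every learner has
astuteness at most $1/2$, at every sample size, on some distribution whose
optimal astuteness is $1$. Compact perturbation sets fall on the first side,
and open norm balls in dimension at least two fall on the second. An adversary
given by an equivalence relation falls on the first side exactly when the
relation has a complete real-valued Borel invariant.
\end{abstract}

\section{Introduction}

An accurate classifier can often be made to err by slightly altering its
input~\cite{Szegedy14}. A standard measure of resistance to such attacks is
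\emph{astuteness}: the probability that every allowed perturbation of a test
point is classified correctly. For plain accuracy, non-parametric methods reach
the best possible value on every distribution~\cite{Stone77}, and it is natural
to ask for the same guarantee for astuteness.

Bhattacharjee and Chaudhuri~\cite{BC20} gave a guarantee of this kind. They
analyze Adversarial Pruning~\cite{YRWC20} followed by a weight function, and
show that if the weights are local enough, then the astuteness at radius
$r-\gamma$ eventually comes within $\epsilon$ of the optimum at radius $r$.
Their theorem leaves two questions open. The first, which they point out, is
whether the slack $\gamma$ is needed. The second is what happens for adversaries
that are not balls in a totally bounded space, such as those that overwrite a
few coordinates, shift a signal, or have a budget that depends on the input.

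In this work, we answer both. We begin with a finite sample bound for pruned
weight functions that holds for every adversary. It implies both general
convergence theorems of~\cite{BC20}, and it reduces our problem to choosing a
good rule for pruning.

When does a good rule exist? Our main result, Theorem~\ref{thm:main}, gives a
necessary and sufficient condition, assuming only measurability. It says that
whenever \emph{any} learner is consistent against an adversary, so is a form of
Adversarial Pruning followed by nearest neighbors or a kernel classifier, with
no slack and with probability one. There is no intermediate case. If
consistency is impossible, then every learner does no better than a constant
classifier on some distribution that can be classified with perfect astuteness.

We then apply this to specific adversaries. Every adversary with compact
perturbation sets admits a consistent learner, however irregularly the sets
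depend on the input. In particular, the slack can be removed on compact metric
spaces. It cannot be removed in the full setting of~\cite{BC20}: we give a
totally bounded subset of the plane on which every learner needs it.

\subsection{Related Work}

The closest work is~\cite{BC20}, which builds on the analysis of nearest
neighbors by Wang et al.~\cite{WJC18} and on the pruning method of Yang et
al.~\cite{YRWC20}. A sequel~\cite{BC21} treats robustness regions that are
determined by the distribution, again with a slack. Zhang et al.~\cite{ZPY26}
obtain minimax rates for Euclidean attacks under smoothness and margin
conditions, measured against the ordinary Bayes risk. None of these papers asks
which adversaries admit a consistent learner.

Arbitrary perturbation sets have been studied in PAC learning. Montasser et
al.~\cite{MHS22} characterize robust learnability by a global one-inclusion
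graph, whose edges resemble our traps, and optimal rates for VC classes are now
known~\cite{Montasser26,HS26}. These results concern rates that are uniform over
distributions. We compete with all classifiers, and uniform rates are then
generally impossible even without an adversary.

In the absence of an adversary, Hanneke et al.~\cite{HKSW21} characterize the
metric spaces that admit a universally consistent learner, and show that a
nearest neighbor method succeeds in all of them. Our theorem is an analogue in
which the adversary varies. Infinite trees and analytic sets also appear in the
theory of universal rates~\cite{BHMHY21}.

We borrow several techniques. Lemma~\ref{lem:approx} uses the duality between
astuteness and matchings that underlies~\cite{BCM19,PJ20}. Lemma~\ref{lem:g0} is
a version of the $G_0$ dichotomy of Kechris, Solecki and
Todor\v{c}evi\'c~\cite{KST99} for countably many relations; see~\cite{Miller12}
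for this circle of ideas. We claim no novelty for it, and include a proof
modeled on that of Bernshteyn~\cite{Bernshteyn}. Lecomte~\cite{Lecomte07} related
the $G_0$ dichotomy to countable unions of rectangles, as we do in
Theorem~\ref{thm:closed}. Our constructions of Cantor sets adapt the method of
Mycielski~\cite{Mycielski64}.

\section{Preliminaries}

\subsection{Setting}

Instances lie in a nonempty Borel subset $\X$ of a Polish (complete separable
metric) space, and labels lie in $\Y$. A distribution $\D$ is any Borel
probability measure on $\X\times\Y$.

\begin{defn}
(Adversary) An \textbf{adversary} $U$ assigns to each $x\in\X$ a set
$U(x)\subseteq\X$ containing $x$. Points $x,x'$ \textbf{conflict} if
$U(x)\cap U(x')\neq\emptyset$, and are \textbf{compatible} otherwise. We write
$\C\subseteq\X^2$ for the set of compatible pairs, and require $\C$ and
$\{(x,z):z\in U(x)\}$ to be Borel.
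\end{defn}

If every $U(x)$ is $\sigma$-compact, the requirement on $\C$ follows from the
other one, by fact (F5) of Appendix~\ref{app:general}. We write
$U(P)=\bigcup_{x\in P}U(x)$.

\begin{defn}
(Astuteness) A classifier $f:\X\to\Y$ is \textbf{astute} at $(x,y)$ if $f=y$ on
$U(x)$. Its \textbf{astuteness} $A_U(f,\D)$ is the probability of this event
under $\D$, or the inner probability if the event is not measurable. We let
$A_U^*(\D)$ be the supremum of $A_U(f,\D)$ over all classifiers.
\end{defn}

When $U(x)$ is the closed ball $B(x,r)$, we write $A_r$ and $A_r^*$. For a
symmetric relation $O\subseteq\X^2$, let
\[
\val(O)=\sup\big\{\D(P\times\{+1\})+\D(Q\times\{-1\}):\ P,Q\text{ Borel},\
P\times Q\subseteq O\big\}.
\]
Then $A_U^*(\D)=\val(\C)$. Indeed, no classifier is astute at two conflicting
points with opposite labels. Conversely, if $P\times Q\subseteq\C$, the
classifier that predicts $+1$ exactly on $U(P)$ is astute on $P\times\{+1\}$ and
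on $Q\times\{-1\}$.

\subsection{Notions of Consistency}

A \emph{learner} $M$ maps a sample $S$ and a uniform random seed
$\omega\in[0,1]$ to a classifier $M(S)$. Its prediction at $z$ must be a Borel
function of $(\omega,S,z)$. It may depend on $U$ in any way.

In~\cite{BC20}, $M$ is called \emph{$r$-consistent} if
$\P[A_{r-\gamma}(M(S),\D)\geq A_r^*(\D)-\epsilon]\to1$ for all $\D$, all
$\epsilon>0$ and all $0<\gamma<r$. We use a stronger notion of success, and a
strong notion of failure.

\begin{defn}
($U$-consistent) Let $S_n$ be the first $n$ terms of an i.i.d.\ sequence from
$\D$. A learner $M$ is \textbf{$U$-consistent} if
$A_U(M(S_n),\D)\to A_U^*(\D)$ almost surely for every $\D$. The adversary $U$ is
\textbf{learnable} if such a learner exists.
\end{defn}

\begin{defn}
(Defeat) A distribution $\D$ \textbf{defeats} $M$ if $A_U^*(\D)=1$ and, for
every $n$, $A_U(M(S_n),\D)\leq 1/2$ almost surely.
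\end{defn}

The following example suggests how an adversary can fail to be learnable.
Corollary~\ref{cor:balls} makes it rigorous.

\paragraph{Example 1} Let $U(x)$ be the open disc of radius $r$ around
$x\in\R^2$. Place positive examples at $(t,\theta(t))$ and negative examples at
$(t,\theta(t)+2r)$, where $t$ ranges over a Cantor set. If $\theta$ varies little
enough, all oppositely labeled points are compatible. But a classifier that is
astute at both points above $t$ must change its label exactly at height
$\theta(t)+r$, and the sample need not determine this height.

\subsection{Non-parametric Classifiers}

\begin{defn}
(Weight function~\cite{Stone77}) Given a sample $T=\{(x_j,y_j)\}$, a
\textbf{weight function} $W$ uses the instances to form weights $w_j(z)\geq0$
with $\sum_jw_j(z)=1$. Its output $W_T$ predicts $+1$ at $z$ if
$\sum_jw_j(z)y_j>0$, and $-1$ otherwise.
\end{defn}

\begin{defn}
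(Pruning) For a symmetric relation $O$, $\ap(S,O)$ is a largest subsample of $S$
in which $(x_i,x_j)\in O$ whenever $y_i\neq y_j$. Ties are broken by a fixed
order on sets of indices.
\end{defn}

The method of~\cite{YRWC20} is the case $O=\{(x,x'):d(x,x')>2r\}$.

\section{Warm Up: A Fixed Pruning Rule}

We first fix a relation $O$ and a finite Borel partition $\Pi$ of $\X$, and
write $\Pi(x)$ for the cell containing $x$. After pruning, the only points that
can vote against a retained point $x_i$ are those related to it by $O$. This
suggests the following definition.

\begin{defn}
(Leakage) Let $W$ be trained on $T=\ap(S,O)$. A point $x_i$ of $T$
\textbf{leaks} if some $z\in U(\Pi(x_i))$ satisfies
$\sum_{j}w_j(z)I_{(x_i,x_j)\in O}\geq 1/2$. The \textbf{leakage} $\Lambda$ is the
number of leaking points divided by $|S|$.
\end{defn}

\begin{thm}\label{thm:finite}
Let $S\sim\D^n$, $T=\ap(S,O)$ and $0<\delta<1$. On an event of probability at
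least $1-\delta$, every weight function $W$ satisfies
\[
A_U(W_T,\D)\ \geq\ \val(O)-\Lambda-3\sqrt{\frac{2|\Pi|+\log(1/\delta)}{n}}.
\]
This holds in any metric space, with no measurability assumption on $U$.
\end{thm}

As a first consequence, we recover the two general theorems of~\cite{BC20}.

\begin{cor}[\cite{BC20}]\label{cor:bc}
Let $(\X,d)$ be any totally bounded metric space, and let
$O=\{(x,x'):B(x,r)\cap B(x',r)=\emptyset\}$. Put
\[
L_{a,b}(x)=\sup_{z\in B(x,a)}\sum_jw_j(z)I_{d(z,x_j)>b}.
\]
Then $W_T$ is $r$-consistent with respect to $\D$ under either of the following
conditions.
\begin{enumerate}
\item $\mathbb E\big[|T|^{-1}\sum_{x_i\in T}L_{a,b}(x_i)\big]\to0$ for all
$0<a<b$.
\item The two classes are carried by Borel sets whose points are more than $2r$
apart, and $\mathbb E[L_{a,b}(X)]\to0$ for all $0<a<b$, where $X$ is an
independent test point.
\end{enumerate}
\end{cor}

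This $O$ is the relation $d(x,x')>2r$ whenever balls with centers at most $2r$
apart intersect, a property that the proof in~\cite{BC20} uses.

\section{General Adversaries}

In Corollary~\ref{cor:bc}, the slack absorbs the difference between a point and
its cell. Without it, we need a pruning rule that is decided by finitely many
cells and still has value close to $A_U^*(\D)$. We will see that such a rule
sometimes has to be built from the data.

\subsection{Certificates and Adversarial Pruning}

\begin{defn}
(Certificate) A \textbf{certificate} is a pair of Borel maps
$c:\X\to\{-1,0,+1\}$ and $g:\X\to\Y$ such that $g=c(x)$ on $U(x)$ whenever
$c(x)\neq0$. A \textbf{certificate rule of order $k\geq0$} is a pair of Borel
maps $c,g$ on $\X^k\times\X$ such that $(c(s,\cdot),g(s,\cdot))$ is a
certificate for every $s\in\X^k$.
\end{defn}

Thus a certificate is a classifier together with some points at which it is
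known to be robust. We ask very little of a family of rules: they only have to
succeed with positive probability.

\begin{defn}
(Sufficient) A sequence of certificate rules is \textbf{sufficient} if the
following holds for every probability measure $\pi$ on a Borel rectangle
$P\times Q\subseteq\C$. Let $\bar\pi$ be the average of the two marginals of
$\pi$. Then some rule in the sequence, say of order $k$, satisfies
\[
\P_{(s,(x,x'))\sim\bar\pi^k\otimes\pi}\big[c(s,x)=+1,\ c(s,x')=-1\big]>0.
\]
\end{defn}

Fix a sequence of rules, with orders $k_1,k_2,\dots$, and let
$J(m)=\sum_{l\leq m}m^{k_l}$. Choose integers $m_n\to\infty$ with $m_n\leq n/2$
and $3^{J(m_n)}/n\to0$.

\paragraph{Algorithm 1 (Certified Pruning).} The input is a sample of size $n$
and a weight function $W$. Let $m=m_n$.
\begin{enumerate}
\item Apply each of the first $m$ rules to every tuple of the appropriate length
from the first $m$ instances. This gives a list $\mathcal L_m$ of $J(m)$
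certificates.
\item Let $\Pi_m$ partition $\X$ according to the values
$(c(x))_{(c,g)\in\mathcal L_m}$, and set
\begin{align*}
O_m&=\{(x,x'):c(x)c(x')=-1\text{ for some }(c,g)\in\mathcal L_m\},\\
\Delta(z,x)&=\#\{(c,g)\in\mathcal L_m:g(z)c(x)=-1\}.
\end{align*}
\item Let $S'$ be the remaining $n-m$ examples. Output $W_T$, where
$T=\ap(S',O_m)$.
\end{enumerate}
The weights may use the dissimilarity $\Delta$, which does not depend on any
label. We write $\Lambda_n$ for the leakage with respect to $O_m$ and $\Pi_m$.

\subsection{Trap Trees}

We next describe the obstruction to learning. Think of a pair
$e=(e^+,e^-)\in\X^2$ as one positive and one negative example.

\begin{defn}
(Trap) Let $n\geq0$ and $y\in\Y^n$. Tuples of pairs $(e_0,\dots,e_n)$ and
$(\tilde e_0,\dots,\tilde e_n)$ form a \textbf{$y$-trap} if
$e_l^{y_l}=\tilde e_l^{\,y_l}$ for $1\leq l\leq n$, and $e_0^+$ conflicts with
$\tilde e_0^{\,-}$.
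\end{defn}

The two tuples show the learner the same training sample, but no classifier is
astute on both test pairs. Now let
\[
\mathcal R=\{\xi\in(\X^2)^{\N}:(\xi_i^+,\xi_j^-)\in\C\text{ for all }i,j\}
\]
be the set of sequences on which some classifier is astute throughout. We use
two countable families of relations between $\xi,\tilde\xi\in\mathcal R$.
\begin{enumerate}
\item For distinct $i_0,\dots,i_n$ and $y\in\Y^n$, the \emph{trap relation} holds
if $(\xi_{i_0},\dots,\xi_{i_n})$ and
$(\tilde\xi_{i_0},\dots,\tilde\xi_{i_n})$ form a $y$-trap.
\item For $i\leq m$, the \emph{swap relation} holds if $\tilde\xi$ is obtained
from $\xi$ by exchanging entries $i$ and $j$, for some $j>m$.
\end{enumerate}
We write $\Can$ for the space of infinite binary words, and denote concatenation
by juxtaposition.

\begin{defn}
(Trap tree) A \textbf{trap tree} for $U$ is a continuous map
$\Phi:\Can\to\mathcal R$ such that, for every trap or swap relation $R$, every
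finite binary word has an extension $v$ with
\begin{equation}\label{eq:tree}
\big(\Phi(v0\beta),\Phi(v1\beta)\big)\in R\qquad\text{for all }\beta\in\Can.
\end{equation}
\end{defn}

This definition mentions neither learners nor distributions. The traps say that
no finite sample resolves all ambiguity. The swaps say that the entries of a
sequence are interchangeable, as those of an i.i.d.\ sample are.

\subsection{Convergence Guarantees}

\begin{thm}\label{thm:main}
For every adversary $U$, the following are equivalent.
\begin{enumerate}
\item[(a)] $U$ is learnable.
\item[(b)] Some learner is not defeated by any distribution.
\item[(c)] $U$ has no trap tree.
\item[(d)] $U$ has a sufficient sequence of certificate rules.
\end{enumerate}
Moreover, run Algorithm 1 with any sufficient sequence. For every $\D$ and every
weight function with $\Lambda_n\to0$ almost surely, its output satisfies
\[
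A_U(W_T,\D)\to A_U^*(\D)\qquad\text{almost surely.}
\]
\end{thm}

\paragraph{Remarks:}
\begin{enumerate}
\item Compared with~\cite{BC20}, the conclusion has no slack and holds almost
surely. The assumption of balls in a totally bounded space is replaced by (c),
which is necessary for any learner.
\item By (b), asking only for convergence in probability, or only for
distributions with $A_U^*(\D)=1$, gives the same class of adversaries.
\item The theorem is statistical. For a general $U$, the rules come from a
separation theorem, and we make no claim that they can be computed efficiently.
\end{enumerate}

The condition on the leakage is met by the usual weight functions.

\begin{cor}\label{cor:nn}
Suppose $U$ is learnable. With a sufficient sequence of rules, Algorithm 1 is
$U$-consistent for each of the following choices of $W$.
\begin{enumerate}
\item One nearest neighbor with respect to $\Delta$.
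\item $k_n$-nearest neighbors with respect to $\Delta$, where $k_n/n\to0$.
\item Kernel weights $w_j(z)\propto K(\Delta(z,x_j)/h_n)$, where $h_n\to0$ and
$K$ is positive, nonincreasing and tends to $0$ at infinity.
\end{enumerate}
In the last two cases $m_n$ must grow slowly enough, at a rate that does not
depend on $\D$.
\end{cor}

\section{Specific Adversaries}

Which side of Theorem~\ref{thm:main} do familiar adversaries fall on? Call $U$
\emph{potentially closed} if $\C$ is a countable union of Borel rectangles. This
holds in particular if the set of conflicting pairs is closed. Our next theorem
shows that these adversaries are learnable, and that the converse holds once the
input has a real feature that the adversary cannot alter.

\begin{thm}\label{thm:closed}
For every adversary $U$, the following are equivalent.
\begin{enumerate}
\item[(a)] $U$ is potentially closed.
\item[(b)] $U$ has a sufficient sequence of rules of order $0$, so that $O_m$ and
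$\Delta$ can be fixed before seeing the data.
\item[(c)] The adversary $U'(x,t)=U(x)\times\{t\}$ on $\X\times[0,1]$ is
learnable.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:pos}
\begin{enumerate}
\item Every adversary for which all the sets $U(x)$ are compact is learnable.
\item Let $U(x)=x+V$ be an adversary on a separable Banach space. Then $U$ is
potentially closed if and only if $V-V$ is closed.
\end{enumerate}
\end{cor}

The second part shows that closed norm balls are learnable, even in infinite
dimension. So is the adversary that overwrites any $k$ coordinates in $\R^d$.

Invariances can be classified completely. A Borel equivalence relation is called
\emph{smooth} if there is a Borel map $\phi:\X\to\R$ such that $x$ and $x'$ are
equivalent exactly when $\phi(x)=\phi(x')$.

\begin{cor}\label{cor:inv}
Let $U(x)$ be the class of $x$ under a Borel equivalence relation. Then $U$ is
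learnable if and only if the relation is smooth.
\end{cor}

\paragraph{Example 2} Let $\X=\{0,1\}^{\mathbb Z}$, and let the adversary shift
a sequence by any amount. Under fair coin tossing, every shift-invariant Borel
function is almost surely constant, while every class has probability $0$. So
the relation is not smooth, and every learner is defeated. If the size of the
shift is bounded, the sets $U(x)$ are finite and $U$ is learnable.

\medskip
Finally, we return to balls and to the slack in the radius.

\begin{cor}\label{cor:balls}
\begin{enumerate}
\item For any norm on $\R^d$ and any $r>0$, open balls of radius $r$ are
learnable if and only if $d=1$.
\item Let $\X=[0,1]\times\big([0,\frac14]\cup(\mathbb Q\cap[1,\frac54])
\cup[2,\frac94]\big)$ with the Euclidean metric. Closed balls of radius $1$ in
this totally bounded space are not learnable.
\end{enumerate}
\end{cor}

By the second part, $\gamma$ cannot be set to $0$ in the setting of~\cite{BC20},
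whatever the learner. By the first part and Corollary~\ref{cor:pos}, open
intervals are learnable but not potentially closed. Rules of positive order are
therefore needed in Theorem~\ref{thm:main}.

\section{Conclusion}

We have characterized the adversaries against which the optimal astuteness can
be learned on every distribution, and have shown that pruning followed by a
local vote succeeds against all of them. Against any other adversary, no change
of training algorithm helps. It remains open which learnable adversaries have
certificate rules that are computationally efficient.

\appendix

\section{Proofs for a fixed pruning rule}

\begin{proof}(\textbf{Theorem~\ref{thm:finite}})
Let $t=\sqrt{(2|\Pi|+\log(1/\delta))/n}$, and let $\D_S$ be the empirical
distribution. Choose $G=(P\times\{+1\})\cup(Q\times\{-1\})$ with
$P\times Q\subseteq O$ and $\D(G)\geq\val(O)-t$. Call $C\times\{y\}$, for
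$C\in\Pi$, a labeled cell. By Hoeffding's inequality, $\D_S$ and $\D$ differ by
at most $t$ on $G$ and on every union of labeled cells, except with probability
at most $2(4^{|\Pi|}+1)e^{-2nt^2}\leq\delta$. Assume that they do.

The examples that fall in $G$ form a feasible subsample, so
$|T|/n\geq\val(O)-2t$. Suppose $(x_i,y_i)\in T$ does not leak. Every retained
point with the other label is related to $x_i$ by $O$, so these points have
total weight less than $1/2$ at each $z\in U(\Pi(x_i))$. Hence $W_T$ is astute on
all of $\Pi(x_i)\times\{y_i\}$. The union $H$ of these labeled cells has
$\D_S(H)\geq|T|/n-\Lambda$. Therefore
$A_U(W_T,\D)\geq\D(H)\geq\val(O)-\Lambda-3t$.
\end{proof}

\begin{proof}(\textbf{Corollary~\ref{cor:bc}})
Fix $\gamma$. Apply Theorem~\ref{thm:finite} with $U(x)=B(x,r-\gamma)$ and with
cells of diameter at most $\gamma/2$. Since $\val(O)=A_r^*(\D)$, it suffices to
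show that $\Lambda\to0$ in probability.

Let $a=r-\gamma/2$, so that $U(\Pi(x))\subseteq B(x,a)$ for every $x$. If
$z\in U(\Pi(x_i))$ and $(x_i,x_j)\in O$, then $d(z,x_j)>r$. So if $x_i$ leaks,
then $L_{a,r}\geq1/2$ on all of $\Pi(x_i)$. Under the first condition, we
conclude from $\Lambda\leq2|T|^{-1}\sum_iL_{a,r}(x_i)$. Under the second, let
$p$ be the smallest positive mass of a cell. Almost surely no sample point lies
in a cell of mass $0$, so any leak forces $\mathbb E_X[L_{a,r}(X)]\geq p/2$. By
Markov's inequality, the probability of this tends to $0$.
\end{proof}

\section{Proofs for general adversaries}\label{app:general}

A set is \emph{analytic} if it is the image of a Borel set under a Borel map. It
is \emph{meager} if it is a countable union of nowhere dense sets, and it has the
\emph{Baire property} if it differs from an open set by a meager set. We write
$[u]$ for the set of infinite words extending $u$, and $|\cdot|$ for Lebesgue
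measure on $[0,1]$. We use the following facts about Polish spaces, all of which
are in~\cite{Kechris95}.
\begin{enumerate}
\item[(F1)] Two disjoint analytic sets are separated by a Borel set (Lusin).
\item[(F2)] Sets in the $\sigma$-algebra generated by the analytic sets are
universally measurable and have the Baire property, and this class is closed
under Borel preimages. If $E\subseteq Z\times[0,1]$ is analytic, then
$\{z:|E_z|>a\}$ is analytic for each $a$, where $E_z$ is the section at $z$.
\item[(F3)] Every Borel set has a complete separable metric whose topology
refines the given one and has the same Borel sets.
\item[(F4)] A subset of $Z\times Z'$ with the Baire property is meager if all of
its sections in $Z'$ are meager (Kuratowski--Ulam).
\item[(F5)] A Borel subset of $Z\times Z'$ whose sections in $Z'$ are
$\sigma$-compact has a Borel projection to $Z$ (Arsenin--Kunugui).
\end{enumerate}

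In Theorem~\ref{thm:main}, (a) clearly implies (b). The three subsections below
prove that (d) implies (a), that (c) implies (d), and that (b) implies (c).

\subsection{Sufficient rules give consistency}

\begin{lem}\label{lem:approx}
If the rules are sufficient, then $\val(O_m)\to A_U^*(\D)$ almost surely for
every $\D$.
\end{lem}

\begin{proof}
Let $\mu_\pm=\D(\,\cdot\times\{\pm1\})$ denote the two class measures, and let
$\mu=\mu_++\mu_-$. Give the Borel functions $\X\to\{-1,0,1\}$ the separable
pseudometric $\mu(c\neq c')$. For the $l$th rule, the map
$s\mapsto c_l(s,\cdot)$ into this space is Borel, by Fubini's theorem and
separability. Let $\Sigma_l$ be the support of its law under $\mu^{k_l}$. Choose
a sequence $h_1,h_2,\dots$ in $\bigcup_l\Sigma_l$ that contains a dense subset of
each $\Sigma_l$. Disjoint blocks of the sample are independent. So almost surely,
every $h_j$ is approximated arbitrarily well by functions $c$ from
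$\bigcup_m\mathcal L_m$. Assume this event.

Fix a Borel rectangle $P\times Q\subseteq\C$ and $\epsilon>0$. We claim that
there are $J\geq1$ and Borel sets $P'\subseteq P$, $Q'\subseteq Q$ such that
\begin{enumerate}
\item $\mu_+(P\setminus P')+\mu_-(Q\setminus Q')<\epsilon$, and
\item every $(x,x')\in P'\times Q'$ has $(h_j(x),h_j(x'))=(1,-1)$ for some
$j\leq J$.
\end{enumerate}

Suppose not. Let $h=(h_j)_j$, a map into the compact space
$\Gamma=\{-1,0,1\}^{\N}$. Let $\nu_+$ and $\nu_-$ be the images under $h$ of
$\mu_+|_P$ and $\mu_-|_Q$. Let $F_J\subseteq\Gamma^2$ be the closed set of
$(a,b)$ with $(a_j,b_j)\neq(1,-1)$ for all $j\leq J$. Form a bipartite graph on
two copies of the cylinders of length $J$, weighted by $\nu_+$ and $\nu_-$, and
join $C$ to $C'$ when $C\times C'\subseteq F_J$. Since the claim fails, every
vertex cover has weight at least $\epsilon$. By max-flow min-cut, there are edge
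weights $\phi(C,C')\geq0$ of total at least $\epsilon$, whose sum at each vertex
is at most the weight of that vertex. The measure
\[
\lambda_J=\sum_{\phi(C,C')>0}\phi(C,C')\;\nu_+(\cdot\mid C)\otimes
\nu_-(\cdot\mid C')
\]
has mass at least $\epsilon$, has marginals at most $\nu_+$ and $\nu_-$, and is
carried by $F_J$. A weak subsequential limit $\lambda$ has the first two
properties and is carried by $\bigcap_JF_J$.

Let $\kappa_+(a)$ and $\kappa_-(a)$ be regular conditional distributions of
$\mu_+|_P$ and $\mu_-|_Q$ given $h=a$. Define
\[
\pi=\frac1{\lambda(\Gamma^2)}\int\kappa_+(a)\otimes\kappa_-(b)\,d\lambda(a,b),
\qquad
\psi(c)=\pi\{(x,x'):c(x)=1,\ c(x')=-1\}.
\]
Then $\pi$ is a probability measure on $P\times Q$ with marginals at most
$\mu/\epsilon$, and $\psi(h_j)=0$ for all $j$. The bound on the marginals makes
$\psi$ Lipschitz with constant $2/\epsilon$, so $\psi$ vanishes on each
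$\Sigma_l$. Thus $\psi(c_l(s,\cdot))=0$ for $\mu^{k_l}$-almost every $s$, and
hence for $\bar\pi^{k_l}$-almost every $s$. This contradicts sufficiency and
proves the claim.

For all large $m$, the list $\mathcal L_m$ contains a function within
$\epsilon/J$ of each of $h_1,\dots,h_J$. Remove from $P'$ and $Q'$ the points
where one of these $J$ approximations is wrong, a set of $\mu$-measure at most
$\epsilon$. What remains is a rectangle inside $O_m$, so
$\val(O_m)\geq\mu_+(P)+\mu_-(Q)-2\epsilon$. Since $P,Q,\epsilon$ were arbitrary
and $O_m\subseteq\C$, the lemma follows.
\end{proof}

\begin{proof}(\textbf{Last assertion of Theorem~\ref{thm:main}})
Condition on the first $m=m_n$ instances, and apply Theorem~\ref{thm:finite} to
$S'$ with $\delta=n^{-2}$. Since $O_m$ is a union of products of cells, the set
$G$ in that proof can be taken to be a union of labeled cells. The good event is
then a Borel condition on the whole sample. By the Borel--Cantelli lemma, almost
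surely, for all large $n$,
\[
A_U(W_T,\D)\geq\val(O_{m_n})-\Lambda_n
-3\sqrt{\frac{2\cdot3^{J(m_n)}+2\log n}{n/2}}.
\]
The right side tends to $A_U^*(\D)$ by Lemma~\ref{lem:approx}, and the left side
never exceeds $A_U^*(\D)$.
\end{proof}

\begin{proof}(\textbf{(d) implies (a), and Corollary~\ref{cor:nn}})
We bound the leakage. Let $x_i$ be retained, let $n_i$ be the number of retained
points in its cell, and let $z\in U(\Pi_m(x_i))$. Every certificate in
$\mathcal L_m$ with $c(x_i)\neq0$ has $g(z)=c(x_i)$. Hence $\Delta(z,x_j)=0$ for
all $x_j$ in the cell of $x_i$, while $\Delta(z,x_j)\geq1$ whenever
$(x_i,x_j)\in O_m$.

For $k_n$-nearest neighbors, it follows that $x_i$ can leak only if $n_i<k_n$.
Thus $\Lambda_n\leq|\Pi_m|(k_n-1)/(n-m)$, which is $0$ when $k_n=1$. For kernel
weights, the points related to $x_i$ have total weight at most
$(n-m)K(1/h_n)/(n_iK(0))$. So $x_i$ can leak only if
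$n_i\leq2(n-m)K(1/h_n)/K(0)$, and $\Lambda_n\leq2|\Pi_m|K(1/h_n)/K(0)$. As
$|\Pi_m|\leq3^{J(m)}$, both bounds tend to $0$ if $m_n$ grows slowly enough.

With ties broken by index, each of these algorithms is Borel. Given a sufficient
sequence, each is therefore a $U$-consistent learner.
\end{proof}

\subsection{Without a trap tree, sufficient rules exist}

A set $B$ is \emph{$R$-free} if $(B\times B)\cap R=\emptyset$.

\begin{lem}[after \cite{KST99,Bernshteyn}]\label{lem:g0}
Let $Z$ be a Borel subset of a Polish space, and let $R_1,R_2,\dots$ be Borel
relations on $Z$. Then at least one of the following holds.
\begin{enumerate}
\item $Z$ is a countable union of Borel sets, each $R_l$-free for some $l$.
\item There is a continuous $\Phi:\Can\to Z$ such that, for each $R=R_l$, every
finite word has an extension $v$ satisfying~\eqref{eq:tree}.
\end{enumerate}
\end{lem}

\begin{proof}
First, every analytic $R_l$-free set $A$ lies in a Borel $R_l$-free set. The set
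of $z$ with $(z,a)\in R_l$ for some $a\in A$ is analytic and disjoint from $A$.
So (F1) gives a Borel $B_1\supseteq A$ with $(B_1\times A)\cap R_l=\emptyset$.
In the same way, there is a Borel $B_2\supseteq A$ with
$(B_1\times B_2)\cap R_l=\emptyset$. Take $B_1\cap B_2$.

Call a set \emph{small} if it is a countable union as in the first alternative,
and suppose $Z$ is not small. Call a Borel set $H$ of maps $\{0,1\}^k\to Z$
\emph{large} if, for every small $B$, some $h\in H$ has all its values outside
$B$. Small sets are closed under countable unions. So if a large set is a
countable union of Borel sets, one of them is large.

Fix $s_k\in\{0,1\}^k$ and indices $l_k$ such that, for every word $u$ and every
$l$, some $s_k$ extends $u$ and has $l_k=l$. For a map $h$ and a word $w$, write
$h^w(u)=h(uw)$. Given a large set $H$ of maps on $\{0,1\}^k$, define a Borel set
of maps on $\{0,1\}^{k+1}$ by
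\[
H'=\{h:\ h^0,h^1\in H,\ (h(s_k0),h(s_k1))\in R_{l_k}\}.
\]
Then $H'$ is large. To see this, let $B$ be small, and consider the analytic set
$\{h(s_k):h\in H\text{ avoids }B\}$. If it were $R_{l_k}$-free, it would lie in a
small set $B'$, and no $h\in H$ would avoid $B\cup B'$. So two members of $H$
that avoid $B$ combine into a member of $H'$.

We now choose large sets $H_0=Z$ and $H_{k+1}\subseteq H_k'$, each with a metric
$d_k$ from (F3). We require that for $j\leq k$ and $w\in\{0,1\}^{k+1-j}$, the set
$\{h^w:h\in H_{k+1}\}\subseteq H_j$ has $d_j$-diameter at most $2^{-k}$. This is
possible because $H_k'$ is a countable union of Borel sets with this property.

Pick $g_k\in H_k$. For each $j$ and $\beta\in\Can$, the maps
$g_k^{\beta|(k-j)}$, $k>j$, form a $d_j$-Cauchy sequence, where $\beta|i$ is the
prefix of length $i$. Let $h_{j,\beta}\in H_j$ be the limit, and put
$\Phi(\beta)=h_{0,\beta}$. The diameter bounds make $\Phi$ continuous. Also
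$h_{j,\beta}(u)=\Phi(u\beta)$, since both are the limit of $g_k((u\beta)|k)$ in
$Z$. Finally, $h_{k+1,\beta}\in H_k'$ gives~\eqref{eq:tree} for $v=s_k$ and
$R=R_{l_k}$.
\end{proof}

\begin{lem}\label{lem:cert}
Let $y\in\Y^k$, and let $A\subseteq(\X^2)^{k+1}$ be an analytic set in which no
two tuples, equal or not, form a $y$-trap. Then there is a certificate rule of
order $k$ such that $c(s,e_0^+)=+1$ and $c(s,e_0^-)=-1$ for all
$(e_0,\dots,e_k)\in A$, where $s=(e_1^{y_1},\dots,e_k^{y_k})$.
\end{lem}

\begin{proof}
For $b\in\Y$, let $A_b$ be the set of points $(s,e_0^b)$ that arise from tuples
in $A$. Let $\tilde A_b$ be the set of $(s,z)$ with $z\in U(x)$ for some
$(s,x)\in A_b$. These sets are analytic, and $\tilde A_{+1}$ and $\tilde A_{-1}$
are disjoint because there is no trap. By (F1), some Borel $g$ equals $b$ on
$\tilde A_b$ for both $b$.

The set of $(s,x)$ with $g(s,z)\neq b$ for some $z\in U(x)$ is analytic and
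disjoint from $A_b$. By (F1), it is disjoint from a Borel set
$E_b\supseteq A_b$. The sets $E_{+1},E_{-1}$ are disjoint since $x\in U(x)$. Let
$c=b$ on $E_b$, and $c=0$ elsewhere.
\end{proof}

\begin{proof}(\textbf{(c) implies (d)})
Apply Lemma~\ref{lem:g0} to $\mathcal R$, with all trap and swap relations. As
there is no trap tree, $\mathcal R$ is covered by countably many Borel sets, each
free for one relation. For each set that is free for a trap relation, project it
to the entries $i_0,\dots,i_k$ of that relation, and take the rule given by
Lemma~\ref{lem:cert}. Pad the list with the trivial rule $c\equiv0$, $g\equiv1$
if needed. We show that these rules are sufficient.

Let $\pi$ be a probability measure on $P\times Q\subseteq\C$, and let
$\P=\pi^{\N}$. Then $\P(\mathcal R)=1$, so some set $B$ of the cover has
$\P(B)=p>0$.

We claim that $B$ is not free for any swap relation. Let $i\leq m$ and
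$0<\eta<p$. Choose an event $B'$ that depends only on the entries up to some
$m'\geq m$ and satisfies $\P(B\triangle B')<\eta$. Let $\tau$ exchange entries
$i$ and $m'+1$. Given the entries up to $m'$ other than $i$, the events $B'$ and
$\tau B'$ are independent and equally likely. By Jensen's inequality,
$\P(B'\cap\tau B')\geq\P(B')^2$. Hence
$\P(B\cap\tau B)\geq(p-\eta)^2-2\eta$, which is positive for small $\eta$. This
proves the claim.

So $B$ is free for a trap relation, given by $i_0,\dots,i_k$ and $y$. Whenever
$\xi\in B$, the corresponding rule, applied to $s=(\xi_{i_l}^{y_l})_{l=1}^k$,
takes the value $+1$ at $\xi_{i_0}^+$ and $-1$ at $\xi_{i_0}^-$. Under $\P$, the
tuple $s$ is independent of $\xi_{i_0}\sim\pi$, and its law is at most
$2^k\bar\pi^k$. So the probability in the definition of sufficiency is at least
$2^{-k}p$.
\end{proof}

\subsection{A trap tree defeats every learner}

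Fix a learner $M$. For a tuple $\bar e=(e_0,\dots,e_n)$ and $y\in\Y^n$, let
$\Omega_y(\bar e)$ be the set of seeds for which $M$, trained on
$((e_l^{y_l},y_l))_{l=1}^n$, is astute at both $(e_0^+,+1)$ and $(e_0^-,-1)$. For
an interval $I\subseteq[0,1]$ with rational endpoints, let
\[
E_{y,I}=\{\bar e:\ |\Omega_y(\bar e)\cap I|>|I|/2\}.
\]
Failing to be astute is an analytic condition on $(\bar e,\omega)$. By (F2),
every Borel preimage of $E_{y,I}$ has the Baire property. If two tuples form a
$y$-trap, their sets $\Omega_y$ are disjoint, so they cannot both lie in
$E_{y,I}$. Call a tuple \emph{hard} if it lies in none of the countably many
sets $E_{y,I}$.

\begin{lem}\label{lem:hard}
Let $e:\Can\to\X^2$ be Borel, with $(e^+(t),e^-(t'))\in\C$ for all $t,t'$.
Suppose that $(e(t_0),\dots,e(t_n))$ is hard for every $n$ and all distinct
$t_0,\dots,t_n$. Then some distribution defeats $M$.
\end{lem}

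\begin{proof}
Let $\D$ be the law of $(e^y(t),y)$, where $t\in\Can$ and $y\in\Y$ are uniform
and independent. The sets $U(e^+(\Can))$ and $U(e^-(\Can))$ are analytic and
disjoint. A Borel classifier that separates them has astuteness $1$.

By the Lebesgue density theorem, $|\Omega_y(\bar e)|=0$ for every hard $\bar e$.
The parameters $t_1,\dots,t_n$ of the sample and the parameter $t_0$ of a test
point are almost surely distinct. By Fubini's theorem, for almost every sample
and seed, the output is astute at no more than one of $(e^+(t_0),+1)$ and
$(e^-(t_0),-1)$ for almost every $t_0$. Its astuteness is then at most $1/2$.
\end{proof}

The next lemma uses the swaps to turn a tree of sequences into a single family
of pairs.

\begin{lem}\label{lem:swap}
Let $\Phi$ be a trap tree, and let $G\subseteq\Can$ have meager complement. There
is a Borel map $e:\Can\to\X^2$ with the following property. For all distinct
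$t_0,\dots,t_n$, there are $\alpha\in G$ and distinct indices $i_0,\dots,i_n$
such that $e(t_l)=\Phi(\alpha)_{i_l}$ for every $l$.
\end{lem}

\begin{proof}
Let $G_0,G_1,\dots$ be dense open sets whose intersection lies in $G$. List the
finite binary words as $\sigma_0,\sigma_1,\dots$ in order of length. Let $L_0$
consist of the empty word $\sigma_0$, and obtain $L_{k+1}$ from $L_k$ by
replacing $\sigma_k$ with $\sigma_k0$ and $\sigma_k1$. Every $t\in\Can$ has
exactly one prefix in $L_k$. We will assign an index $\iota(\sigma)\in\N$ to each
word, starting from an arbitrary $\iota(\sigma_0)$, and choose two nonempty
words $a_k^0,a_k^1$ for each $k$.

At stage $k$, let $u=a_0^0\cdots a_{k-1}^0$ and $i=\iota(\sigma_k)$, and let $m$
be the largest index assigned so far. Choose an extension $v=uv'$
satisfying~\eqref{eq:tree} for the swap relation of $(i,m)$. For $j>m$, consider
the set of $\beta$ for which $\Phi(v1\beta)$ is $\Phi(v0\beta)$ with entries $i$
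and $j$ exchanged. These sets are closed and cover $\Can$. By the Baire category
theorem, the set of some $j$ contains a cylinder $[w]$. Put
\[
a_k^b=v'bw,\qquad\iota(\sigma_k0)=i,\qquad\iota(\sigma_k1)=j.
\]
By lengthening $w$ finitely many times, we also arrange that
$[a_0^{b_0}\cdots a_k^{b_k}]\subseteq G_k$ for all $b_0,\dots,b_k$. Observe that
$\iota$ is injective on each $L_k$.

Define the continuous map $\Psi(\beta)=\Phi(a_0^{\beta_0}a_1^{\beta_1}\cdots)$.
The argument of $\Phi$ here always lies in $G$. By construction,
\begin{equation}\label{eq:swap}
\Psi(0^k1\beta)\text{ is }\Psi(0^k0\beta)\text{ with entries }
\iota(\sigma_k0)\text{ and }\iota(\sigma_k1)\text{ exchanged.}
\end{equation}

Let $\iota_k(t)$ be the index of the prefix of $t$ in $L_k$. Say that $\beta$
\emph{follows $t$ from stage $k$} if, for every $l\geq k$ such that $\sigma_l$ is
a prefix of $t$, so is $\sigma_l\beta_l$. Let $\beta^{[k,l)}$ agree with $\beta$
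in positions $k,\dots,l-1$ and be $0$ elsewhere. If $\beta$ follows $t$ from
stage $k$ and $l>k$, then
\[
\Psi(\beta^{[k,l)})_{\iota_k(t)}=\Psi(\beta^{[k+1,l)})_{\iota_{k+1}(t)}.
\]
There are three cases to check.
\begin{enumerate}
\item If $\beta_k=0$, the two words are equal, and so are the two indices.
\item If $\beta_k=1$ and $\sigma_k$ is a prefix of $t$, the two indices are
exactly those exchanged in~\eqref{eq:swap}.
\item If $\beta_k=1$ and $\sigma_k$ is not a prefix of $t$, the two indices are
equal and are not moved by that exchange.
\end{enumerate}
Iterating gives
$\Psi(\beta^{[k,l)})_{\iota_k(t)}=\Psi(0^\infty)_{\iota_l(t)}$. Suppose also that
$\beta$ begins with $k$ zeros, and let $l\to\infty$. By continuity,
\begin{equation}\label{eq:limit}
\Psi(\beta)_{\iota_k(t)}=\lim_{l\to\infty}\Psi(0^\infty)_{\iota_l(t)}.
\end{equation}
Every $t$ is followed from stage $0$ by some $\beta$, so the limit exists. Call
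it $e(t)$. The map $e$ is Borel, as a pointwise limit of step functions.

Given distinct $t_0,\dots,t_n$, choose $k$ so that their prefixes in $L_k$ are
distinct. Each $\sigma_l$ with $l\geq k$ extends a word of $L_k$, and is
therefore a prefix of at most one of them. So a single $\beta$ that begins with
$k$ zeros follows all of them from stage $k$. By~\eqref{eq:limit}, we may take
$\alpha=a_0^{\beta_0}a_1^{\beta_1}\cdots$ and the indices
$\iota_k(t_0),\dots,\iota_k(t_n)$.
\end{proof}

\begin{proof}(\textbf{(b) implies (c)})
Let $\Phi$ be a trap tree and let $M$ be any learner. For distinct
$i_0,\dots,i_n$ and any $y,I$, the set
\[
B=\{\alpha:(\Phi(\alpha)_{i_0},\dots,\Phi(\alpha)_{i_n})\in E_{y,I}\}
\]
has the Baire property. Suppose it is not meager. Then $[u]\setminus B$ is meager
for some $u$. Extend $u$ to a word $v$ satisfying~\eqref{eq:tree} for the trap
relation of $i_0,\dots,i_n$ and $y$. For all $\beta$ outside a meager set, both
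$v0\beta$ and $v1\beta$ lie in $B$. This gives a $y$-trap inside $E_{y,I}$, which
is impossible.

So each of these countably many sets $B$ is meager. Apply Lemma~\ref{lem:swap}
to the complement $G$ of their union. All tuples $(e(t_0),\dots,e(t_n))$ with
distinct parameters are then hard. Moreover, any $e(t)$ and $e(t')$ are entries
of a common sequence in $\mathcal R$, so $(e^+(t),e^-(t'))\in\C$. By
Lemma~\ref{lem:hard}, some distribution defeats $M$. This completes the proof of
Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for specific adversaries}

All of our negative examples use the following lemma.

\begin{lem}\label{lem:test}
Let $Z=Z_1\times Z_2$ be a product of nonempty Polish spaces, and let
$e:Z\to\C$ be Borel. Suppose the following conditions hold.
\begin{enumerate}
\item Every nonempty open subset of $Z$ contains disjoint nonempty open sets
$V_0,V_1$ such that $(e^+(\zeta),e^-(\zeta'))\in\C$ whenever one of
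$\zeta,\zeta'$ is in $V_0$ and the other is in $V_1$.
\item For every $t\in Z_1$, every nonmeager subset of $Z_2$ with the Baire
property contains $\theta,\theta'$ such that $e^+(t,\theta)$ conflicts with
$e^-(t,\theta')$.
\end{enumerate}
Then $U$ is not learnable.
\end{lem}

\begin{proof}
Fix a learner, and consider the preimage of a set $E_{y,I}$ in $Z^{n+1}$. Fix all
coordinates except the $Z_2$-coordinate of entry $0$. The resulting section has
the Baire property, and it is meager by Condition 2, since $E_{y,I}$ contains no
$y$-trap. By (F4), the preimage is meager. So the tuples whose images are not
hard are covered by closed nowhere dense sets $F_1,F_2,\dots$, each in some power
of $Z$.

We choose nonempty open sets $V_\sigma\subseteq Z$, indexed by binary words, one
level at a time, starting with $Z$. To form level $k$, use Condition 1 to choose
$V_{\sigma0}$ and $V_{\sigma1}$ inside each $V_\sigma$ of level $k-1$. Shrink them
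so that their diameters are at most $2^{-k}$ and their closures lie in
$V_\sigma$. Then shrink them finitely many more times, so that each of
$F_1,\dots,F_k$ misses every product, of the appropriate length, of distinct sets
of level $k$.

For $\alpha\in\Can$, let $\zeta(\alpha)$ be the unique point of
$\bigcap_kV_{\alpha|k}$. The map $\zeta$ is continuous, and $e\circ\zeta$
satisfies the conditions of Lemma~\ref{lem:hard}. So the learner is defeated.
\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm:closed}})
Assume (a). Lemma~\ref{lem:cert} with $k=0$ gives a certificate for each
rectangle. Every probability measure on $\C$ gives positive mass to one of the
rectangles, so (b) holds. Conversely, (b) applied to point masses shows that $\C$
is the union of the rectangles $\{c=1\}\times\{c=-1\}$.

Under $U'$, the points $(x,t)$ and $(x',t')$ are compatible exactly when
$(x,x')\in\C$ or $t\neq t'$. So (a) makes $U'$ potentially closed, and (c)
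follows from Theorem~\ref{thm:main}.

Finally, suppose (a) fails. Apply Lemma~\ref{lem:g0} to $\C$, with the single
relation ``$e^+$ conflicts with $\tilde e^{\,-}$''. The first alternative would
give (a) by Lemma~\ref{lem:cert}, so the second gives a map $\Phi:\Can\to\C$. On
$[0,1]\times\Can$, define $e^b(t,\theta)=(\Phi(\theta)^b,t)$ for $b\in\Y$.
Condition 1 of Lemma~\ref{lem:test} holds for $U'$, because points with different
$t$ are compatible. A nonmeager set with the Baire property contains all but a
meager part of some $[u]$. It therefore contains words $v0\beta$ and $v1\beta$ as
in~\eqref{eq:tree}, which is Condition 2. So (c) fails.
\end{proof}

\begin{proof}(\textbf{Corollary~\ref{cor:pos}})
For the first part, let $G$ range over finite unions of sets from a countable
base of $\X$. The set $P_G=\{x:U(x)\subseteq G\}$ is Borel by (F5), since the
sets $U(x)\setminus G$ are compact. Two disjoint compact sets lie in disjoint
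sets $G,G'$ of this kind. So $\C$ is the union of the rectangles
$P_G\times P_{G'}$ with $G\cap G'=\emptyset$, and $U$ is potentially closed.

For the second part, $x$ and $x'$ conflict exactly when $x-x'\in V-V$. If $V-V$
is closed, then $\C$ is open, so $U$ is potentially closed. Conversely, suppose
$U$ is potentially closed, and let $v\notin V-V$. All pairs $(x+v,x)$ are
compatible. So for one of the rectangles $P\times Q$, the Borel set
$B=\{x\in Q:x+v\in P\}$ is not meager. By the theorem of Pettis~\cite{Kechris95},
$B-B$ is a neighborhood of $0$. The set $v+B-B$ lies in $P-Q$, which misses
$V-V$. Hence the complement of $V-V$ is open.
\end{proof}

\begin{proof}(\textbf{Corollary~\ref{cor:inv}})
Here two points conflict exactly when they are equivalent. If the relation is
smooth, $\C$ is the union of the rectangles $\phi^{-1}(I)\times\phi^{-1}(I')$
over disjoint rational intervals, so $U$ is learnable.

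Otherwise, the theorem of Harrington, Kechris and Louveau~\cite{HKL90} gives a
Borel map $\Can\to\X$ under which two words have equivalent images exactly when
they differ in finitely many places. Compose it with the map that interleaves a
word $\theta$ with infinitely many copies of each bit of a word $t$. We obtain a
Borel map $\psi:\Can\times\Can\to\X$ such that $\psi(t,\theta)$ and
$\psi(t',\theta')$ are equivalent exactly when $t=t'$ and $\theta,\theta'$ differ
in finitely many places.

Let $\bar\theta$ be the bitwise complement of $\theta$, and put
$e(t,\theta)=(\psi(t,\theta),\psi(t,\bar\theta))\in\C$. Condition 1 of
Lemma~\ref{lem:test} holds because points with different $t$ are compatible. A
nonmeager set with the Baire property contains $\theta=u\beta$ and
$\theta'=u\bar\beta$ for some $u$ and $\beta$. The complement of $\theta'$ differs
from $\theta$ in finitely many places, which gives Condition 2.
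\end{proof}

\begin{proof}(\textbf{Corollary~\ref{cor:balls}})
For open balls, $x$ and $x'$ conflict exactly when $\|x-x'\|<2r$.

Let $d\geq2$. Let $v$ have the largest Euclidean length among vectors with
$\|v\|=1$, and let $w\neq0$ be orthogonal to $v$. Then $\|2rv+sw\|>2r$ for all
$s\neq0$. On $[0,1]\times[0,r]$, define
\[
e^+(t,\theta)=tw+\theta v,\qquad e^-(t,\theta)=tw+(\theta+2r)v.
\]
These two points are compatible. For two parameters with equal $\theta$ and
different $t$, the positive point of each is more than $2r$ from the negative
point of the other. This persists on neighborhoods, which gives Condition 1 of
Lemma~\ref{lem:test}. A nonmeager set contains two values $\theta>\theta'$, and
$\|e^+(t,\theta)-e^-(t,\theta')\|=2r-(\theta-\theta')$. This gives Condition 2.

Let $d=1$. By Lemma~\ref{lem:cert}, there is a rule of order $0$ for each product
of rational intervals inside $\C$. Add the rule of order $1$ in which
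$g(s,z)=+1$ exactly when $|z-s|<r$, and in which $c(s,x)$ is $+1$ if $x=s$, $-1$
if $|x-s|\geq2r$, and $0$ otherwise. Let $\pi$ be a probability measure on
$P\times Q\subseteq\C$. If $\pi\{|x-x'|>2r\}>0$, a rule of order $0$ succeeds.
Otherwise, $\pi$ is carried by the pairs in $P\times Q$ of the form $(x,x+2r)$ or
$(x,x-2r)$. Since $P\times Q\subseteq\C$, two distinct pairs of the same form have
first coordinates at least $4r$ apart. So there are countably many such pairs,
and $\pi$ has an atom $(x,x')$. The rule of order $1$ succeeds on this atom when
$s=x$, which has positive probability. Hence the rules are sufficient.

For the second part, the balls are $\sigma$-compact, so they define an adversary
by (F5). Take $Z_1=[0,1]$ and $Z_2=[0,\frac14]\setminus\mathbb Q$, and put
$e^+(t,\theta)=(t,\theta)$ and $e^-(t,\theta)=(t,\theta+2)$. The closed unit discs
around these points meet only at $(t,\theta+1)$, which is not in $\X$. So the
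points are compatible. Condition 1 holds as for open balls. If $\theta>\theta'$,
choose a rational $q$ between $1+\theta'$ and $1+\theta$. Then $(t,q)\in\X$ is
within distance $1$ of both $e^+(t,\theta)$ and $e^-(t,\theta')$, which gives
Condition 2.
\end{proof}

\end{document}
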